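# When Does Doubly Constrained Batch Reinforcement Learning Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

The CDC algorithm of Fakoor et al. trains a critic with a squared hinge penalty of weight $\eta$, evaluated at the best of $N$ sampled actions, and an actor with a likelihood penalty of weight $\lambda$. We ask when these two penalties force convergence under function approximation. We consider episodic data, an unrestricted actor, and any convex class of critics satisfying a compactness condition. We assume no action coverage, realizability or Bellman completeness.

For $N=1$, training converges to a unique limit for every $\lambda$ once $\eta>\gamma^2/(4(1-\gamma))$, and this threshold is exact. For $\lambda>0$, some finite $\eta$ works on every problem **if and only if $N\le2$**. If each state has only one logged action, the exact threshold is $N\gamma^2/(4(1-\gamma))$. With the opposite direction of the KL divergence, no $\eta$ works for any $N$. Averaging the hinge over the samples restores convergence for all $N$.

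## 1 Introduction

Bootstrapped value estimates can diverge when they are fitted off-policy with function approximation [2, 3]. Batch RL is especially exposed, since its targets query actions that the data never contain. Fakoor et al. [1] call the resulting feedback loop *extra-overestimation*. Their Continuous Doubly Constrained (CDC) algorithm suppresses it in experiments by penalizing both the critic and the actor.

Their contraction theorem sets function approximation aside, although function approximation is what drives the loop. This leaves a natural question: *is there a penalty weight, depending only on the discount factor and the number of sampled actions, that makes CDC converge whatever the critic's features are?*

The difficulty is that the two penalties interact. The critic is penalized at actions proposed by the actor, and the actor moves whenever the critic does. The joint update is in general not a gradient, so convexity of the critic's loss does not settle the matter. Such feedback is usually controlled by assuming that the policy reacts weakly to the critic [6, 7].

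We make no such assumption. Our main tool, Theorem 1, shows that the gradient of the hinge remains a monotone operator after CDC's actor is substituted into it. It is also monotone by enough to absorb the change in the bootstrap target. This gives global convergence of the fitted and stochastic-gradient forms of the algorithm (Theorems 2 and 3) and an error bound for the limit (Theorem 4).

The inequality depends on both of CDC's design choices. It fails for a Boltzmann actor, and it fails when the hinge maximizes over three or more samples. Theorem 5 turns these failures into problems with several fixed points.

## 2 Background

Let $\gamma\in(0,1)$, and let the action space $A$ be a compact metric space. The dataset $\mathcal D$ is a finite list of transitions $(s,a,r,s')$, and $S$ is the set of states that occur in the first position. Write $\|f\|^2=\mathbb E_{\mathcal D}f^2$, with inner product $\langle\cdot,\cdot\rangle$. The empirical action distribution at $s$ is $b_s$, and actions in its support are called *logged*. Terminal states have value zero. We use two assumptions.

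- **(A1)** Each nonterminal state occurs as $s'$ at most as often as it occurs as $s$. Hence $\mathbb E_{\mathcal D}V(s')^2\le\|V\|^2$ for every $V:S\to\mathbb R$.
- **(A2)** The critic class $\mathcal F\subset C(S\times A)$ is nonempty and convex, and each set $\{Q\in\mathcal F:\|Q\|\le R\}$ is compact in the supremum norm.

Assumption (A1) holds for any collection of episodes whose last transitions are treated as terminal, however the actions were chosen. Some such condition is needed: with a single action the hinge vanishes, and the two-state example of [3] diverges. Assumption (A2) covers all compact convex classes. It also covers linear classes whose features are linearly independent on the logged pairs. Their values at unlogged actions may be arbitrarily large.

### 2.1 The Two Penalties

Fix a state, and write $q=Q(s,\cdot)$, $b=b_s$ and $\pi=\pi(\cdot|s)$. Draw $a\sim b$ and $\hat a_1,\hat a_2,\dots\sim\pi$ independently. Define the penalty, the expected-max value [17], and the gap by

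$$
P(q,\pi)=\tfrac12\,\mathbb E\Big[\max_{k\le K}q(\hat a_k)-q(a)\Big]_+^2,\qquad
V_{Q,\pi}(s)=\mathbb E\max_{k\le N}q(\hat a_k),\qquad
g=V_{Q,\pi}(s)-\mathbb E_bq .
$$

CDC uses $K=N$. Averaging the hinge over the $N$ samples, instead of maximizing, corresponds to $K=1$.

Given a target value function $V$, put $y=r+\gamma V(s')$. With $\eta>0$, the critic minimizes

$$L_V(Q,\pi)=\tfrac12\|Q-y\|^2+\eta\,\mathbb E_{s\sim\mathcal D}P(q,\pi).\tag{1}$$

With $\lambda\ge0$, the actor maximizes at each state

$$\mathbb E_\pi q-\lambda\,\mathrm{KL}(b\,\|\,\pi),\qquad \mathrm{KL}(b\,\|\,\pi)=\sum_{a\text{ logged}}b(a)\log\frac{b(a)}{\pi(\{a\})},\tag{2}$$

over all probability measures on $A$. The KL term is omitted when $\lambda=0$. We call a maximizer a *best response*.

A pair $(Q,\pi)$ is an *equilibrium for $V$* if $Q$ minimizes $L_V(\cdot,\pi)$ over $\mathcal F$ and $\pi$ is a best response to $Q$. It is a *fixed point* if it is an equilibrium for $V_{Q,\pi}$. These are the fixed points of the exact updates of [1], with one critic and an unrestricted actor.

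## 3 Methods

Throughout, let

$$\eta_*=\frac{\gamma^2}{4(1-\gamma)},\qquad \kappa_c=\frac\gamma2\Big(1+\sqrt{1+c/\eta}\Big).$$

Then $\kappa_c<1$ exactly when $\eta>c\,\eta_*$. Proofs are in the appendix.

### 3.1 Q-Value Regularization

Preventing an explosion takes little from the actor and does not need a convex class.

**Proposition 1.** *Assume (A1) and $K=N$. Suppose that $\beta\mapsto L_V(\beta Q,\pi)$ is stationary at $\beta=1$, and that $\mathbb E_\pi q\ge\mathbb E_bq$ at every state. Then*

$$\|V_{Q,\pi}\|\le\kappa_1\big(\|V\|+\|r\|/\gamma\big).$$

The first hypothesis holds for any neural network whose linear output layer is trained to optimality. The second holds for any best response, by comparison with $\pi=b$. So for $\eta>\eta_*$ the values stay bounded, whatever the hidden layers do. Convergence requires more.

### 3.2 Policy Regularization

The next lemma is the standard formula for this actor [1, 18], extended to include the mass placed outside the data.

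**Lemma 1.** *Let $\lambda>0$. Let $Z^\circ$ be the unique number above all logged values of $q$ with $\mathbb E_b[\lambda/(Z^\circ-q)]=1$, and put $Z=\max(Z^\circ,\max_Aq)$. The best responses are the measures that give each logged action the mass*

$$\pi(a)=\frac{\lambda\, b(a)}{Z-q(a)}$$

*and put any remaining mass on $\arg\max_Aq$.*

Write $\partial P(q,\pi)[h]$ for the one-sided derivative of $P(\cdot,\pi)$ at $q$ in direction $h$, with $\pi$ held fixed.

**Theorem 1.** *Let $\pi_0,\pi_1$ be best responses to $q_0,q_1\in C(A)$, with gaps $g_0,g_1$, and let $h=q_1-q_0$. Then*

$$-\partial P(q_1,\pi_1)[-h]-\partial P(q_0,\pi_0)[h]\ \ge\ \frac{(g_1-g_0)^2}{c}\tag{3}$$

*in each of the following cases.*

| Case | Samples | $\lambda$ | Logged actions | $c$ |
|---|---|---|---|---|
| (a) | $K=N=1$ | any | any | $1$ |
| (b) | any $K,N$ | $0$ | any | $1$ |
| (c) | $K=N$ | any | one per state | $N$ |
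| (d) | $K\le2$, any $N$ | any | any | $15(N+1)^2$ |

Where $P$ is differentiable, the left side of (3) is the difference $\nabla P(q_1,\pi_1)-\nabla P(q_0,\pi_0)$ applied to $q_1-q_0$. The two gradients use different actors, so even nonnegativity does not follow from convexity.

### 3.3 The Coupled Algorithm

> **Algorithm 1 (fitted CDC).** Start from any $V_0$. In round $t$, freeze the targets $r+\gamma V_t(s')$ and train the critic and actor to an equilibrium $(Q_{t+1},\pi_{t+1})$. Set $V_{t+1}=V_{Q_{t+1},\pi_{t+1}}$.

For the rest of this section, assume (A1), (A2) and one of the cases of Theorem 1, with its constant $c$.

**Theorem 2.** *Every $V$ has an equilibrium. Its logged Q-values and its output $\mathcal TV=V_{Q,\pi}$ are unique, and*

$$\|\mathcal TV-\mathcal TV'\|\le\kappa_c\|V-V'\|.$$

*If $\eta>c\,\eta_*$, a fixed point exists, and all fixed points share the same values and logged Q-values. Algorithm 1 converges to these geometrically, at rate $\kappa_c$.*

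Neither the threshold nor the rate depends on the features, the behavior probabilities, the reward scale or the size of $\lambda$.

The same threshold applies without frozen targets. Let $\mathcal F=\{\theta^\top\phi:\theta\in\mathbb R^d\}$ with $\Sigma=\mathbb E_{\mathcal D}\phi\phi^\top\succ0$. At step $t$, draw a transition uniformly from $\mathcal D$. From the current actor $\pi_t$, draw $K$ actions $\hat a_k$ at $s$ and $N$ actions $a'_k$ at $s'$. Then take one subgradient step of size $\alpha_t$, at $\theta=\theta_t$, on

$$\tfrac12\Big(Q_\theta(s,a)-r-\gamma\max_kQ_{\theta_t}(s',a_k')\Big)^2+\tfrac\eta2\Big[\max_kQ_\theta(s,\hat a_k)-Q_\theta(s,a)\Big]_+^2 .$$

**Theorem 3.** *Let $\eta>c\,\eta_*$, and let $\theta^*$ be the parameter of the fixed point. Suppose that at every state $\pi_t$ is within total variation distance $\epsilon_t$ of a best response to $Q_{\theta_t}$. If the deterministic sequences $\alpha_t,\epsilon_t$ tend to zero and $\sum_t\alpha_t=\infty$, then $\mathbb E|\theta_t-\theta^*|^2\to0$. The rate is $O(1/t)$ when $\epsilon_t=O(t^{-1/2})$ and $\alpha_t=\alpha/t$ with $\alpha\sigma>1$, where*

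$$\sigma=(1-\gamma)(1-c\,\eta_*/\eta)\,\lambda_{\min}(\Sigma).$$

Regularizers can stabilize learning at a useless limit [10], so we next identify this one. A *tabular fixed point* is a fixed point for the class of all functions. Let $V^p$ be the value of a policy $p$ in the empirical MDP of $\mathcal D$, and let $V_{\max}=\max_{\mathcal D}|r|/(1-\gamma)$.

**Theorem 4.** *Let $A$ be finite, $K=1$, $\lambda>0$ and $\eta>c\,\eta_*$. Tabular fixed points exist and share one value function $V^\circ$. Their best-of-$N$ policy $p$ uses only logged actions, and*

$$V^b\le V^\circ\le V^p .$$

*If some member of $\mathcal F$ is within $\varepsilon$ of the critic of a tabular fixed point in supremum norm, then the limit $V$ of Algorithm 1 satisfies*

$$\|V-V^\circ\|\le C\Big(\varepsilon+\sqrt{\varepsilon(V_{\max}+\lambda)}\Big),$$

*where $C$ depends only on $\gamma,\eta,c$.*

So the class only needs to approximate one function. The value being estimated is at least that of the behavior policy and at most that of the tabular deployed policy.

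**Remark 1 (the price of stability).** The limit is conservative, and for $\lambda=0$ this can be made explicit. A tabular equilibrium then minimizes $\mathbb E_b[(q-\bar y)^2+\eta(M-q)^2]$ over $M$ and $q\le M$, where $\bar y(a)$ is the mean target of action $a$. Eliminating $q$ leaves

$$\mathbb E_b\Big[(\bar y-M)_+^2+\tfrac{\eta}{1+\eta}(M-\bar y)_+^2\Big].$$

So the output $M$ is the expectile backup of implicit Q-learning [21], at level $(1+\eta)/(1+2\eta)$. For $\gamma=0.99$ and $\eta=\eta_*$, this level is about $0.51$.

## 4 Related Work

Classical convergence results for control with linear features need a behavior policy close to the greedy one, or a policy that changes slowly with the critic [6, 7]. Ridge penalties give convergence with weights that depend on the features [8, 9]. They do not need (A1), but their limits can be vacuous [10]. Gradient methods reach stationary points of a nonconvex objective [11]. Multi-step lookahead gives a contraction using full coverage and simulated transitions [12].

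Suitable exploration keeps linear Q-learning bounded [13, 14], but its fixed point need not be unique, even under realizability [15]. Closest in aim is the work of van der Laan and Kallus [16]. They prove global convergence of soft fitted Q-iteration on convex classes without Bellman completeness, and they reach the soft-optimal value. They need occupancy ratios, and hence coverage, along with small approximation error on an annealing path. Theorems 2 and 3 need none of these, and reach a more conservative limit.

Value penalties for batch RL include CQL [19] and a squared ranking penalty similar to CDC's [20]. Eysenbach et al. [22] relate critic regularization to one-step RL, assuming that an equilibrium is reached and ignoring function approximation. Yue et al. [23] analyze value explosion through the neural tangent kernel. Multiple fixed points of unpenalized Boltzmann backups appear in [24]. Our examples for large $\eta$ involve no bootstrapping.

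Our use of (A1) follows Tsitsiklis and Van Roy [4]. The view of projected equations as monotone variational inequalities is due to Bertsekas [5]. To our knowledge, inequality (3), the resulting thresholds for CDC, and the separation between two and three samples are new.

## 5 Worst-Case Instances

**Theorem 5.** *Each statement below holds for some problem that satisfies (A1) and (A2) and has one state, at most four actions, and a one-parameter critic.*

1. *If $K=N$, $\lambda\ge0$ and $\eta\le\eta_*$, the values of Algorithm 1 tend to infinity.*
2. *If $\lambda>0$ and $\eta<(N^2/K)\,\eta_*$, there are two fixed points with different logged Q-values.*
3. *If $K\ge3$ and $\lambda>0$, then for any given $\eta>0$ there are two such fixed points.*
4. *If $\lambda>0$ and (2) uses $\mathrm{KL}(\pi\|b)$, so that $\pi\propto be^{q/\lambda}$, then for any given $K,N$ and $\eta>0$ there are two such fixed points.*

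*In parts 1 and 2 the class is linear and one action is logged. In parts 3 and 4 the class is affine.*

Define the *threshold* as the infimum of the weights above which Algorithm 1 converges to a unique limit on every problem. For $\lambda>0$, Theorems 2 and 5 give the following.

| Setting | Threshold |
|---|---|
| CDC, $N=1$ | $\eta_*$ |
| CDC, $N=2$ | between $2\eta_*$ and $135\eta_*$ |
| CDC, $N\ge3$ | $\infty$ |
| CDC, one logged action per state | $N\eta_*$ |
| Averaged hinge, $K=1$ | $\Theta(N^2)\,\eta_*$ |
| Boltzmann actor | $\infty$ |

The fourth row covers continuous-state logs in which no state repeats. For such data, values can explode when $\eta\le\eta_*$ on the worst problem with one logged action per state. Between $\eta_*$ and $N\eta_*$ they stay bounded, but there can be several fixed points. Above $N\eta_*$ they converge to a unique limit.

The experiments of [1] use $\gamma=0.99$, $N=15$ and weights from $0.1$ to $200$. There $\eta_*\approx24.5$ and $N\eta_*\approx368$. These are worst-case figures, and a particular task may need much less.

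**Remark 2 (the actor must keep up).** Fitting the critic exactly against the *previous* actor can diverge for every $\eta$. Take two states $s_\pm$ that lead to each other under the logged action $0$, with zero reward. Let $Q_\theta(s_\pm,0)=\pm\theta$ and $Q_\theta(s_\pm,1)=\pm(1+k)\theta$.

The best response to $\theta_t$ penalizes only parameters with the same sign as $\theta_t$. The least-squares fit has the opposite sign, so it is unpenalized. With $G_N$ as in (6) below,

$$|\theta_{t+1}|=\gamma\Big(|\theta_t|+\tfrac12G_N(k|\theta_t|)\Big)\ge\gamma(1+k/2)|\theta_t|-\lambda/2 .$$

This diverges when $k$ and $|\theta_0|$ are large.

## 6 Discussion

The direction of the KL divergence in CDC was chosen so that the behavior policy need not be estimated. It turns out to be a direction for which the hinge can force convergence, while the other direction is not. The maximum inside the hinge loses this guarantee from three samples onward, and an average recovers it at no extra sampling cost.

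Our convergence results concern one critic from a convex class, an actor that tracks its best response, and a fixed dataset. For neural critics we prove only boundedness. We do not treat ensembles, Gaussian actors or generalization beyond $\mathcal D$. The exact constant for $N=2$ remains open.

## Appendix: Proofs

### A.1 Proof of Proposition 1

For $\xi,\zeta,e\ge0$,

$$\xi^2+\tfrac\eta c\zeta^2\le\xi e\quad\Longrightarrow\quad \xi+\zeta\le\tfrac e2\Big(1+\sqrt{1+c/\eta}\Big).\tag{4}$$

To see this, rewrite the hypothesis as $(\xi-e/2)^2+\frac\eta c\zeta^2\le e^2/4$ and apply Cauchy–Schwarz.

Since $P$ is homogeneous of degree two in $q$, stationarity gives $\|Q\|^2+2\eta\,\mathbb E_{\mathcal D}P=\langle Q,y\rangle$. The hypothesis on $\pi$ gives $g\ge0$, so $g^2\le2P$ by Jensen's inequality. Hence $\|Q\|^2+\eta\|g\|^2\le\|Q\|\|y\|$.

Now apply (4) with $c=1$. The claim follows because $\|V_{Q,\pi}\|\le\|Q\|+\|g\|$, and $\|y\|\le\|r\|+\gamma\|V\|$ by (A1). ∎

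### A.2 Proof of Lemma 1

Above the largest logged value, $z\mapsto\mathbb E_b[\lambda/(z-q)]$ decreases strictly from $\infty$ to $0$. So $Z^\circ$ is well defined. Since $q\le Z$, the objective (2) is at most a constant plus

$$\sum_{a\text{ logged}}\big[\lambda b(a)\log\pi(a)-\pi(a)(Z-q(a))\big].$$

Equality holds exactly when all unlogged mass lies in $\{q=Z\}$. Each summand is uniquely maximized by the stated mass. If $Z=Z^\circ$, these masses sum to one. Otherwise they sum to less than one, and $\{q=Z\}$ is a nonempty set of unlogged maximizers. So the bound is attained, and precisely by the stated measures. ∎

### A.3 Proof of Theorem 1

**Step 1: reduction to finitely many actions.** Keep the logged actions, and add one action $*$ with $q_i(*)=\max_Aq_i$ for $i=0,1$. Move the remaining mass of Lemma 1 to $*$. If $\lambda=0$, move all the mass there. This changes neither the gaps nor the penalties $P(q_i,\pi_i)$.

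Put $q_t=(1-t)q_0+tq_1$. Then

$$q_t(a)\le q_t(*)\qquad(a\in A,\ 0\le t\le1).\tag{5}$$

So the move can only increase $P(q_t,\pi_i)$, and hence can only increase both directional derivatives in (3). It therefore suffices to prove (3) for the reduced problem.

**Step 2: cases (b) and (c).** Suppose $\lambda=0$, and put $w_i(a)=q_i(*)-q_i(a)$. The left side of (3) is $\mathbb E_b(w_1-w_0)^2$, and $g_i=\mathbb E_bw_i$. Jensen's inequality proves (b). From now on $\lambda>0$.

With one logged action, Lemma 1 gives $g_i=G_N(w_i)$, where

$$G_N(w)=\begin{cases}w\big(1-(\lambda/w)^N\big),&w>\lambda,\\0,&w\le\lambda.\end{cases}\tag{6}$$

This function is nondecreasing and $N$-Lipschitz, and $G_N(w)\ge w-\lambda$. When $K=N$, the left side of (3) is $(G_N(w_1)-G_N(w_0))(w_1-w_0)$. This proves (c).

**Step 3: differentiation along the segment.** Dividing $q_0$ and $q_1$ by $\lambda$, we may assume $\lambda=1$. Let $\pi_t,Z_t,g_t$ correspond to $q_t$, and set $\psi(t)=\partial P(q_t,\pi_t)[h]$.

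The root $Z_t^\circ$ is real analytic in $t$. So finitely many points cut $[0,1]$ into open intervals on each of which the weak ordering of the actions is constant, and $\pi_t(*)$ is either positive throughout or zero throughout.

The policy $\pi_t$ and the gap $g_t$ are continuous in $t$. The function $\psi$ is right-continuous, with left limit $-\partial P(q_t,\pi_t)[-h]$. By convexity of $P(\cdot,\pi_t)$, all its jumps are upward. It is therefore enough to prove, on each interval,

$$\psi'\ge(g')^2/c.\tag{7}$$

Integration and Cauchy–Schwarz then give (3).

For logged actions define

$$x=Z_t-q_t,\qquad v=dx/dt,\qquad u=v/x .$$

At $*$, set $x=v=u=0$ and $v^2/x=0$. When $*$ has positive mass, $Z_t=q_t(*)$, so these are its true values of $x$ and $v$. Lemma 1 gives

$$b=x\pi,\qquad \mathbb E_\pi x=1,\qquad d\pi/dt=-u\pi\ \text{ on logged actions}.$$

Actions that are tied on an interval have the same $v$ there.

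Let $\hat x,\hat v$ belong to the best sampled action, which is the one with the smallest $x$. Then

$$\psi=\mathbb E\big[(x_a-\hat x)_+(v_a-\hat v)\big].$$

The factor $v_a-\hat v$ is a difference of two values of $h$, so it does not depend on $t$. Write the integrand as $x_av_a-R$, where

$$R=\begin{cases}\hat xv_a+(x_a-\hat x)\hat v,&\hat x<x_a,\\ x_av_a,&\hat x\ge x_a.\end{cases}$$

The derivatives of the sampling probabilities sum to zero, and $R=0$ whenever $*$ is sampled. Therefore

$$\psi'=\mathbb E_{a,\hat a_1,\dots,\hat a_K\sim\pi}\ x_a\Big[\mathbf 1\{\hat x<x_a\}(v_a-\hat v)^2+R\sum_{k\le K}u(\hat a_k)\Big].\tag{8}$$

The factor $x_a$ converts $a\sim b$ into $a\sim\pi$. All $K+1$ draws are now exchangeable.

Next, put $\Omega=\mathbb E_\pi[v^2\max(x,1/x)]$. With $N$ samples, $g=\mathbb E_bx-\mathbb E\hat x$, so

$$g'=\mathbb E_\pi[xv]+\mathbb E\Big[\hat x\sum_{k\le N}u(\hat a_k)-\hat v\Big].$$

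The term of the best sample cancels $\hat v$. Every other term satisfies $|\hat xu(\hat a_k)|\le|v(\hat a_k)|$. By Cauchy–Schwarz and $\mathbb E_\pi x=1$, both $\mathbb E_\pi[x|v|]$ and $\mathbb E_\pi|v|$ are at most $\sqrt\Omega$. Thus

$$|g'|\le(N+1)\sqrt\Omega,\qquad\text{and}\qquad g'=\mathbb E_\pi[xv]\ \text{ if }N=1.\tag{9}$$

**Step 4: one penalty sample.** Label the two draws so that $x_1\ge x_2$. Symmetrizing (8) gives $\psi'=\frac12\mathbb EJ$. Here $J=x_1v_1^2$ if $x_2=0$, and otherwise

$$J=x_1v_1^2+\frac{x_1^2}{x_2}v_2^2-\Big(x_1-\frac{x_2^2}{x_1}\Big)v_1v_2 .$$

We claim that for every real $\mu$,

$$J\ge x_1(2\mu v_1-\mu^2)+x_2(2\mu v_2-\mu^2).\tag{10}$$

This is clear if $x_2=0$. Otherwise put $\rho=x_1/x_2\ge1$ and $d=v_1-v_2$. The left side minus the right side, divided by $x_2$, equals

$$\rho(v_1-\mu)^2+(v_2-\mu)^2+(\rho^2-1)\,v_2(v_2-v_1/\rho).$$

Its minimum over $\mu$ is

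$$\frac{\rho}{1+\rho}d^2-\frac{\rho^2-1}{\rho}\,dv_2+\frac{(\rho^2-1)(\rho-1)}{\rho}v_2^2 .$$

This quadratic form has discriminant $(\rho-1)^2[(1+1/\rho)^2-4]\le0$, which proves (10). Taking expectations with $\mu=\mathbb E_\pi[xv]$ gives $\psi'\ge\mu^2$. By (9), this proves (7) in case (a).

The cross term of $J$ is at most $x_1(v_1^2+v_2^2)/2$ in absolute value. So we also have

$$J\ge\tfrac12\max(x_1,x_2)^2\big(v_1^2/x_1+v_2^2/x_2\big).$$

Jensen's inequality gives $\mathbb E_{x'\sim\pi}\max(x,x')^2\ge\max(x,1)^2$. Hence $\psi'\ge\Omega/2$. By (9), this proves case (d) for $K=1$.

**Step 5: two penalty samples.** Label the three draws so that $x_1\ge x_2\ge x_3$. Symmetrizing (8) gives $\psi'=\frac13\mathbb E(f_1+f_2+f_3)$, where

$$f_i=x_i\Big[(v_i-v_3)^2+(u_{3-i}+u_3)\big(x_3v_i+(x_i-x_3)v_3\big)\Big]\quad(i=1,2),\qquad f_3=x_3^2v_3(u_1+u_2).$$

This sum can be negative, so we first subtract a term with nonnegative mean. For $\{i,j,k\}=\{1,2,3\}$, let

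$$e_i=(u_i+u_j)(u_i+u_k)\int_0^{\min(x_1,x_2,x_3)}(x_i-z)^2\,dz .$$

The sum $e_1+e_2+e_3$ is symmetric, so its mean can be computed before the draws are sorted. Conditionally on draw $i$, the mean of $e_i$ is then

$$\int_0^{x_i}(x_i-z)^2\Big(\mathbb E_{j\sim\pi}\big[\mathbf 1\{x_j>z\}(u_i+u_j)\big]\Big)^2dz\ \ge0 .$$

Thus $\psi'\ge\frac13\mathbb EJ$, where now $J=\sum_i(f_i-e_i)$. We claim that

$$J\ge\frac1{10}\sum_{i=1}^3\frac{v_i^2}{x_i}\Big[x_i^2+2(x_j-x_i)_+(x_k-x_i)_+\Big].\tag{11}$$

If $x_3=0$, then $J=x_1v_1^2+x_2v_2^2$ and (11) holds. Otherwise, both sides are homogeneous of degree three in $x$ for fixed $u$, so we may take $x_3=1$. Write $w=u_3=v_3$. The integral in $e_i$ equals $x_i(x_i-1)+\frac13$. For $i=1,2$, expansion gives

$$f_i-x_i(x_i-1)(u_1+u_2)(u_i+w)=x_i\Big[(x_i^2-x_i+1)u_i^2-(2x_i-1)u_iw+x_iw^2+u_1u_2\Big].$$

The remaining terms of $J$ add up to $-u_1u_2-\frac13(u_1^2+u_2^2+w^2)$. With $\omega=(x_1+x_2-1)/(x_1x_2)\in(0,1]$, we obtain

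$$J=\sum_{i=1}^2\Big[\Big(\frac{2x_i}3+\frac{(x_i-1)^3}{3x_i^2}\Big)v_i^2-(2x_i-1)v_iw+x_i^2w^2\Big]-\frac{w^2}3+\omega v_1v_2 .$$

Drop the terms containing $(x_i-1)^3$, and use $x_i^2-1\ge2(x_i-1)$. This gives

$$J-\frac1{10}\sum_{i=1}^2(x_iv_i^2+x_i^2w^2)\ \ge\ J_0+\sum_{i=1}^2(x_i-1)\Big[\tfrac{17}{30}v_i^2-2v_iw+\tfrac95w^2\Big],$$

where

$$J_0=\tfrac{17}{30}(v_1^2+v_2^2)+\omega v_1v_2-w(v_1+v_2)+\tfrac{22}{15}w^2 .$$

Each bracket is nonnegative because $\frac{17}{30}\cdot\frac95>1$. Also

$$J_0\ge\tfrac\omega2(v_1+v_2-w)^2+\tfrac{1-\omega}2\big[(v_1-w)^2+(v_2-w)^2\big]\ge0 .$$

Finally, $x_1^2+x_2^2\ge2x_1x_2\ge1+2(x_1-1)(x_2-1)$. This proves (11).

The right side of (11) is symmetric in the three draws. By independence and the bound $\mathbb E_{x'\sim\pi}(x'-x)_+\ge(1-x)_+$,

$$\psi'\ge\frac1{10}\,\mathbb E_\pi\Big[\frac{v^2}{x}\big(x^2+2(1-x)_+^2\big)\Big]\ge\frac{\Omega}{15}.$$

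The last step uses $x^2+2(1-x)_+^2\ge\frac23\max(x^2,1)$. By (9), this proves case (d) for $K=2$. ∎

### A.4 Proof of Theorem 2

**Existence.** Fix $V$. The loss of any one member of $\mathcal F$ is bounded uniformly in $\pi$. So, by (A2), there is a compact convex set $\mathcal F_R\subset\mathcal F$ that contains all minimizers of $L_V(\cdot,\pi)$ for all $\pi$, and these minimizers exist.

Give policies the weak topology. The loss is jointly continuous and is convex in $Q$. Its minimizers therefore form a correspondence with nonempty convex values and closed graph. The best responses have the same properties. For $\lambda>0$ this follows from Lemma 1 and the continuity of $Z$ in $q$. For $\lambda=0$ they are the measures on $\arg\max q$.

Such a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point [25]. Applied to pairs $(Q,\pi)$, this gives an equilibrium.

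**Contraction.** Let $(Q_0,\pi_0)$ be an equilibrium for $V$. Let $Q_1\in\mathcal F$ have best response $\pi_1$, and let $V'$ be arbitrary. Put $h=Q_1-Q_0$, $\xi=\|h\|$ and $\zeta=\|g_1-g_0\|$.

Optimality gives $\partial L_V(Q_0,\pi_0)[h]\ge0$. Combining this with (3) at every state, and with (A1), yields

$$-\partial L_{V'}(Q_1,\pi_1)[-h]\ \ge\ \xi^2-\gamma\xi\|V'-V\|+\tfrac\eta c\zeta^2 .\tag{12}$$

Since $V_{Q,\pi}=\mathbb E_bq+g$, we also have

$$\|V_{Q_1,\pi_1}-V_{Q_0,\pi_0}\|\le\xi+\zeta.\tag{13}$$

If $(Q_1,\pi_1)$ is an equilibrium for $V'$, the left side of (12) is nonpositive. Then $\xi\le\gamma\|V'-V\|$, and (4) gives $\xi+\zeta\le\kappa_c\|V'-V\|$. Taking $V'=V$ proves uniqueness. Inequality (13) gives the Lipschitz bound, and Banach's theorem gives the rest. Only the existence step used compactness. ∎

We record one consequence. If $(Q_0,\pi_0)$ is a fixed point and $V'=V_{Q_1,\pi_1}$, then (12) and (13) give

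$$-\partial L_{V'}(Q_1,\pi_1)[-h]\ \ge\ (1-\gamma)\xi^2-\gamma\xi\zeta+\tfrac\eta c\zeta^2 .\tag{14}$$

For $\eta>c\,\eta_*$, the right side is positive definite in $(\xi,\zeta)$ and is at least $(1-\gamma)(1-c\,\eta_*/\eta)\xi^2$.

### A.5 Proof of Theorem 3

Let $e_t=|\theta_t-\theta^*|$, and let $d_t$ be the sampled subgradient. Features and rewards are bounded, so $|d_t|\le C(1+e_t)$.

Suppose first that $\pi_t$ is a best response. The conditional mean of $d_t$ is then a subgradient of $L_{V'}(\cdot,\pi_t)$ at $\theta_t$, with $V'=V_{Q_{\theta_t},\pi_t}$. By (14), its inner product with $\theta_t-\theta^*$ is at least $\sigma e_t^2$.

An actor error of $\epsilon_t$ changes the law of the sampled actions by at most $(K+N)\epsilon_t$ in total variation. So it changes the mean of $d_t$ by at most $C'\epsilon_t(1+e_t)$. Therefore

$$\mathbb E[e_{t+1}^2\mid\text{past}]\le(1-2\sigma\alpha_t)e_t^2+2C'\alpha_t\epsilon_t(1+e_t)e_t+C^2\alpha_t^2(1+e_t)^2 .$$

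For large $t$, Young's inequality gives

$$\mathbb Ee_{t+1}^2\le(1-\sigma\alpha_t)\,\mathbb Ee_t^2+C''\alpha_t(\epsilon_t^2+\alpha_t).$$

Since $\sum_t\alpha_t=\infty$ and $\epsilon_t^2+\alpha_t\to0$, it follows that $\mathbb Ee_t^2\to0$. Under the stated schedule the last term is $O(t^{-2})$ and $\sigma\alpha>1$. Induction then gives $\mathbb Ee_t^2=O(1/t)$. ∎

### A.6 Proof of Theorem 4

**Tabular fixed points.** Apply Theorem 2 to the class in which logged values are free and each unlogged action has value $\mathbb E_bq$. By Lemma 1, the actor at its fixed point uses only logged actions. The loss then ignores unlogged values, so this is a tabular fixed point. Uniqueness of $V^\circ$ follows from (12) and (13), which need only convexity.

No tabular fixed point $(Q^\circ,\pi^\circ)$ puts mass on an unlogged action. Such an action would have value $Z$, strictly above all logged values, and lowering it would reduce the loss.

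**Comparison with true values.** Let $\bar y(a)$ be the mean target of a logged action. Writing $q,\pi$ for the tabular fixed point at one state, stationarity of (1) gives

$$\bar y(a)-q(a)=\eta\Big[\frac{\lambda}{Z-q(a)}\,\mathbb E_b(q(a)-q)_+-\mathbb E_\pi(q-q(a))_+\Big].$$

The right side is a nondecreasing function of $q(a)$ with mean zero under $b$. The ratio $\pi/b$ also increases with $q$. So the right side has nonnegative mean under $\pi$, and hence under the best-of-$N$ policy $p$. Thus

$$\mathbb E_b\bar y=\mathbb E_bq\le V^\circ(s)=\mathbb E_pq\le\mathbb E_p\bar y .$$

The two outer expressions are the Bellman operators of $b$ and $p$ applied to $V^\circ$. Iterating these monotone contractions gives $V^b\le V^\circ\le V^p$.

In particular, $|V^\circ|\le V_{\max}$, $|y^\circ|\le V_{\max}$ and $|g^\circ|\le2V_{\max}$. Comparing $Q^\circ$ with the zero critic gives $\|Q^\circ-y^\circ\|\le V_{\max}$.

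**Approximation.** Let $(Q,\pi)$ be a fixed point in $\mathcal F$, with value $V$, targets $y$ and gap $g$. Put $e=\|Q-Q^\circ\|+\|g-g^\circ\|$, so that $\|V-V^\circ\|\le e$. Since $K=1$, the functional $\ell=\partial L_V(Q,\pi)$ is linear.

Inequality (14), for the class of all functions, gives $\ell(Q-Q^\circ)\ge\nu e^2$ for some $\nu=\nu(\gamma,\eta,c)>0$. Take $\tilde Q\in\mathcal F$ with $\|\tilde Q-Q^\circ\|_\infty\le\varepsilon$. Optimality gives $\ell(\tilde Q-Q)\ge0$. Adding the two inequalities,

$$\nu e^2\le\ell(\tilde Q-Q^\circ)\le\varepsilon\Big(\|Q-y\|+2\eta\,\mathbb E\big(Q(s,\hat a)-Q(s,a)\big)_+\Big).$$

We have $\|Q-y\|\le V_{\max}+2e$. By Lemma 1, $Z-\mathbb E_\pi q=\lambda$. So at each state the last expectation is at most $Z-\mathbb E_bq\le\lambda+g$. Hence

$$\nu e^2\le\varepsilon\big[V_{\max}+2e+2\eta(\lambda+2V_{\max}+e)\big].$$

Solving this quadratic inequality for $e$ completes the proof. ∎

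### A.7 Proof of Theorem 5

**Parts 1 and 2.** Let $\mathcal D$ consist of the single transition $(s,0,r,s)$. For $k>0$, let $Q_\theta(s,0)=\theta$ and $Q_\theta(s,1)=(1+k)\theta$. By (6), which also applies when $\lambda=0$, the equilibrium for a target $y$ and its output satisfy

$$\theta+\eta kG_K(k\theta)=y,\qquad V=\theta+G_N(k\theta).$$

For part 1, take $k=2(1-\gamma)/\gamma$. Then $\eta k<1$ and $1+\eta k^2\le2-\gamma=\gamma(1+k)$. The bound $G_N(k\theta)\ge k\theta-\lambda$ gives $G_N(k\theta)\ge(ky-\lambda)/(1+\eta k^2)$. So for $y\ge0$,

$$V=y+(1-\eta k)G_N(k\theta)\ge\frac{1+k}{1+\eta k^2}\,y-\lambda\ge\frac y\gamma-\lambda .$$

With $r=\lambda+1$ and $V_0=0$, this gives $V_{t+1}\ge V_t+1$.

For part 2, the fixed points are the solutions of

$$(1-\gamma)\theta-\gamma G_N(k\theta)+\eta kG_K(k\theta)=r .$$

The left side is continuous, and it is increasing for $\theta\le\lambda/k$. Take $k=\gamma N/(2\eta K)$. Its right derivative at $\lambda/k$ is then

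$$1-\gamma-\gamma kN+\eta k^2K=1-\gamma-\frac{\gamma^2N^2}{4\eta K}<0 .$$

So it has a strict local maximum there, and any $r$ slightly below that maximum gives two solutions.

**A criterion for parts 3 and 4.** By scaling, take $\lambda=1$. Let $A$ be finite, with every action logged and every transition terminal. Then every equilibrium is a fixed point. Let $\mathcal F=\{q+\theta h:\theta\in\mathbb R\}$, where $q$ has distinct entries. Let $\pi_\theta$ be the best response to $q+\theta h$, and put $\psi(\theta)=\partial P(q+\theta h,\pi_\theta)[h]$. We show that there are two fixed points, for suitable rewards, whenever

$$\psi'(0)<-\|h\|^2/\eta.\tag{15}$$

Choose $r=q+\eta\psi(0)h/\|h\|^2$. The right derivative of the loss at $\theta$, with the actor fixed at $\pi_\theta$, is

$$\Phi(\theta)=\theta\|h\|^2+\eta(\psi(\theta)-\psi(0)).$$

The loss is differentiable at $0$ and $\Phi(0)=0$, so $\theta=0$ is an equilibrium. By (15), $\Phi$ is negative just to the right of $0$.

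For $\theta\ge0$ we have $\psi(\theta)\ge-(\max q-\min q)(\max h-\min h)$, so $\Phi(\theta)\to\infty$. Hence $\theta_1=\inf\{\theta>0:\Phi(\theta)\ge0\}$ is positive and finite. As in Step 3 of A.3, $\Phi$ is right-continuous and its left limit is the left derivative of the loss. At $\theta_1$ the left derivative is therefore nonpositive and the right derivative is nonnegative. So $\theta_1$ is a second equilibrium.

It remains to make $\psi'(0)$ arbitrarily negative while $h$ stays fixed.

**Part 3.** On actions $0,1,2,3$, take

$$b=\tfrac1{40}(20,1,9,10),\qquad q=(-M,-2\delta,-\delta,0),\qquad h=(0,-28,2,1),$$

with $\delta>0$ small and $M$ large. By the implicit function theorem, $Z$ and $\pi_\theta$ extend smoothly in $(\theta,\delta,1/M)$ to the origin. There $Z=\frac12$ and $\pi=(0,\frac1{20},\frac9{20},\frac12)$. Since $\mathbb E_\pi h=0$ at that point, we have $dZ/d\theta=0$ and $d\pi/d\theta=2\pi h$.

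Let $\hat a$ be the best of the $K$ samples, and put $F_i=\pi(0)+\dots+\pi(i)$. For $\theta$ near zero the actions are ranked by their indices, so

$$\mathbb E\,h(\hat a)=1+28F_0^K-30F_1^K+F_2^K .$$

At the origin, $(F_0,F_1,F_2)=(0,\frac1{20},\frac12)$, with $\theta$-derivatives $(0,-\frac{14}5,-1)$. So the right side has $\theta$-derivative

$$K\big(84\cdot20^{1-K}-2^{1-K}\big),$$

which is negative exactly when $K\ge3$. Fix $\delta>0$ so small that this derivative stays below a negative constant for all large $M$.

The only terms of $\psi$ that contain $M$ as a factor are those with data action $0$. Since $h(0)=0$, they give

$$\psi'(0)=\frac M2\,\frac{d}{d\theta}\mathbb E\,h(\hat a)\Big|_{\theta=0}+O(1)\ \longrightarrow\ -\infty\qquad(M\to\infty).$$

**Part 4.** For a large integer $m$, put $M=2\log m$. On actions $0,1,2$, take

$$b\propto(m^3,m^2,1),\qquad q=(-2M,-M,0),\qquad h=(3,0,1).$$

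The Boltzmann actor is $\pi_\theta\propto(e^{3\theta}/m,\,1,\,e^\theta)$. Let $p(\theta)=1-(1-\pi_\theta(2))^K$ be the probability that action $2$ is sampled. Near $\theta=0$,

$$\psi=-b(0)\Big[2p\,(2M-2\theta)+3\big(1-p-\pi_\theta(0)^K\big)(M-3\theta)\Big]+b(1)\,p\,(M+\theta).$$

As $m\to\infty$, this gives $\psi'(0)=-Mp'(0)+O(1)$, and $p'(0)\to K2^{-K-1}>0$. So (15) holds for large $m$. ∎
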